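# Non-Negative Risk Correction and Calibration in Positive-Unlabeled Learning: Exact Rates and an Optimal Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised learning, minimizing a strictly proper loss over a rich model yields calibrated probabilities. The standard method for positive-unlabeled (PU) learning, nnPU, clips the estimated negative-class risk at zero. It was recently observed that the logistic loss is then worse calibrated than the improper sigmoid loss. We determine what clipping does to calibration and show how to repair it.

On separable data, with $m$ unlabeled points per batch, every strictly proper loss sends all positives to the same logit $\frac12\log m+O(1)$, whereas the sigmoid loss is exactly calibrated. We then find the worst-case calibration error of nnPU, up to constants, for every regular strictly proper loss, in terms of $m$ and the error $\delta$ of the training data. For the logistic loss it is $\min\{1,m^{-1/2}\log m+m\delta\}$, so both small and large batches fail.

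Finally, we propose clipping separately at every score threshold. This correction is non-negative, costs one sort per batch, and has calibration error $O(m^{-1/2}+\delta)$ with a constant independent of the loss. No non-negative, monotone and scale-equivariant correction has a better rate. Its empirical minimizer is both calibrated and accurate, without held-out data or smoothness assumptions.

## 1 Introduction

A probabilistic classifier is *calibrated* if its confidence scores agree with the frequencies of the events they predict. Strictly proper losses are the usual route to this property. In supervised learning, a predictor whose proper risk cannot be reduced by post-processing is calibrated (Błasiok et al., 2023).

In positive-unlabeled (PU) learning, the risk on the negative class is estimated by a difference of two sample means (du Plessis et al., 2015). Flexible models overfit by driving this difference below zero, so Kiryo et al. (2017) proposed clipping it at zero. Their method, nnPU, is now standard, and similar corrections are used for other weak labels (Lu et al., 2020) and for density ratio estimation (Kato & Teshima, 2021). The theory in these papers concerns the full-batch risk. It assumes bounded scores and a corrected term whose population value stays away from zero, which excludes very confident, accurate classifiers.

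The paper that introduced the PU-ECE estimator (Anonymous, n.d.) found that calibration behaves unexpectedly in this regime. Under nnPU, the logistic loss collapsed the logits of positive examples toward a constant and was worse calibrated than the sigmoid loss. Its authors suspected the correction, and they posed the joint optimization of calibration and accuracy as a future direction. Futami & Ishida (2026) also report poor calibration of weakly trained predictors, and they develop post-hoc recalibration from unbiased moments on separate data. To our knowledge, it has remained open how much calibration the correction destroys, and whether a non-negative risk estimator can preserve it.

We answer both questions.

- We prove the collapse and the reversal between the two losses (Theorem 1).
- We give matching upper and lower bounds on the worst-case calibration error of nnPU for every regular strictly proper loss (Theorem 2). Every proper loss that treats the two classes symmetrically is suboptimal.
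- We propose a *threshold-wise* correction under which optimality with respect to post-processing again implies calibration, up to an error that does not depend on the loss (Theorem 3). The order of this error is optimal (Theorem 4).
- We bound the calibration error and the excess risk of its empirical minimizer simultaneously (Theorem 5).

Section 2 fixes the setting, Section 3 analyzes nnPU, and Section 4 develops the new correction. Section 5 works out two examples and Section 6 concludes. All proofs are in the appendices.

## 2 Problem Formulation

Let $(X,Y)\sim P$ take values in $\mathcal X\times\{0,1\}$, with class prior $\pi=P(Y=1)\in(0,1)$. Put $P_y(A)=P(X\in A,Y=y)$ and $P_X=P_0+P_1$. A predictor is a measurable map $f:\mathcal X\to[0,1]$.

For a signed measure $\alpha$, we write $\alpha(g)=\int g\,d\alpha$ and let $\|\alpha\|$ be the total mass of $|\alpha|$. We use $z_+=\max\{z,0\}$, $z_-=(-z)_+$ and $a\wedge b=\min\{a,b\}$.

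### 2.1 Proper Losses

Let $\ell_y(v)$ be the loss of confidence $v$ on label $y$. The risk is $R(f)=P_1(\ell_1(f))+P_0(\ell_0(f))$. In this paper, a *strictly proper loss* is one of the form

$$\ell_0(v)=\int_0^v t\,w(t)\,dt,\qquad \ell_1(v)=\int_v^1(1-t)\,w(t)\,dt, \tag{1}$$

where $w$ is positive and continuous on $(0,1)$ and both integrals are finite for $v\in(0,1)$. This is the usual weight representation (Schervish, 1989; Reid & Williamson, 2010). The logistic loss has $w(t)=1/(t(1-t))$. The *sigmoid loss*, $\ell_0(v)=v$ and $\ell_1(v)=1-v$, is not proper.

### 2.2 Calibration Error

The true calibration error and its binned version are

$$\mathrm{TCE}(f)=\mathbb E\big|\mathbb E[Y\mid f(X)]-f(X)\big|,\qquad \mathrm{TCE}_{\mathcal I}(f)=\sum_{I\in\mathcal I}\big|\mathbb E[(f(X)-Y)\mathbb 1_{f(X)\in I}]\big|,$$

where $\mathcal I$ is a finite partition of $[0,1]$ into intervals. We have $\mathrm{TCE}(f)=\sup_{\mathcal I}\mathrm{TCE}_{\mathcal I}(f)$.

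### 2.3 Non-Negative PU Learning

The learner has a working prior $\hat\pi\in(0,1)$ and training distributions $Q_{\rm P}$ and $Q_{\rm U}$. Typically these are the empirical distributions of a positive and an unlabeled sample. Put $Q_1=\hat\pi Q_{\rm P}$ and $Q_0=Q_{\rm U}-Q_1$. The data have *error at most $\delta$* if

$$\|Q_1-P_1\|+\|Q_{\rm U}-P_X\|\le\delta. \tag{2}$$

This covers both sampling error and a misspecified prior, and it implies $\|Q_0-P_0\|\le\delta$. The data are *exact* if $\delta=0$.

A batch consists of $k$ draws $X^{\rm P}_j\sim Q_{\rm P}$ and $m$ draws $X^{\rm U}_i\sim Q_{\rm U}$, all independent. Define

$$Z(g)=\frac1m\sum_{i=1}^m g(X_i^{\rm U})-\frac{\hat\pi}{k}\sum_{j=1}^k g(X_j^{\rm P}),\qquad \varepsilon=\frac{\hat\pi}{\sqrt k}+\frac1{\sqrt m}.$$

Then $\mathbb EZ(g)=Q_0(g)$ and $\operatorname{Var}Z(g)\le\varepsilon^2\|g\|_\infty^2$. Stochastic gradient descent on the clipped batch risk has the objective

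$$J(f)=Q_1(\ell_1(f))+\mathbb E\big[Z(\ell_0(f))_+\big], \tag{3}$$

which we consider for predictors with $\ell_0(f)$ bounded. The *full-batch* case means $Z(g)=Q_0(g)$ and $\varepsilon=0$.

## 3 Calibration of nnPU

### 3.1 Logit Collapse

We begin with exact data, so that overfitting plays no role. Let

$$\kappa=\mathbb E\Big(\frac{\mathrm{Bin}(m,\pi)}m-\pi\Big)_+,\qquad v^*=\frac{\pi}{\pi+\kappa},\qquad a=\Pr\big(\mathrm{Bin}(m-1,\pi)>m\pi\big).$$

We have $0<\kappa<\pi$. As $m\to\infty$, the central limit theorem gives $\kappa\asymp m^{-1/2}$ and $a\to1/2$.

**Theorem 1 (Collapse and reversal).** *Suppose that the data are exact and $m>1/(1-\pi)$, so that $a>0$. Let $g$ be any predictor.*

*(i) For a strictly proper loss, let $D(v)=\int_{v^*}^v(t/v^*-1)w(t)\,dt$, which is positive for $v\ne v^*$. If $J(f)\le J(g\wedge v^*)$, then*

$$P_1(D(f))+a\,P_0(\ell_0(f))\le(1+\pi/\kappa)\,R(g).$$

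*(ii) For the sigmoid loss, if $J(f)\le J(g)$, then*

$$\mathrm{TCE}(f)\le\frac{2}{\min\{a,1-\kappa/\pi\}}\,\mathbb E|g(X)-Y|.$$

Appendix A.1 proves this by conditioning on the hidden labels of the batch. The theorem says that when some predictor has small risk, a proper loss concentrates the scores of positives near $v^*$ instead of near $1$. Taking $g(X)=Y$ gives the following.

**Corollary 1.** *Suppose also that $Y$ is a function of $X$. For every strictly proper loss, the minimizer of $J$ is $f(X)=v^*Y$. Thus every positive has logit $\log(\pi/\kappa)=\frac12\log m+O(1)$, and*

$$\mathrm{TCE}(f)=\frac{\pi\kappa}{\pi+\kappa}\asymp m^{-1/2}.$$

*For the sigmoid loss, every minimizer has $\mathrm{TCE}(f)=0$.*

### 3.2 Exact Worst-Case Rates

Separable data are not the worst case. Fix $\pi$ and a ratio $\rho>0$, and let $k=\lceil\rho m\rceil$. Define $W_\ell(m,\delta)$ as the supremum of $\mathrm{TCE}(f)$ over

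- all finite spaces $\mathcal X$ and all distributions $P$ with prior $\pi$,
- all training data satisfying (2) for which $Q_{\rm U}$ has full support, and
- all minimizers $f$ of $J$.

One may think of $\mathcal X$ as the set of cells of a learned representation. Its size is unrestricted. In the same setting, supervised training with any strictly proper loss has calibration error $O(\delta)$.

**Assumption 1 (Regularity).** *There is a constant $K$ such that $t\,\ell_0(1-t)\le K s\,\ell_0(1-s)$ whenever $0<t\le s\le1/2$.*

This holds whenever $\ell_0$ is bounded, and also for the logistic and exponential losses. The behavior of the loss near zero enters through

$$\omega(r)=\sup_{0<v\le1/2}\ v\,\min\Big\{1,\frac r{\ell_0(v)}\Big\}.$$

Up to constants, $\omega(r)$ is the largest mean confidence that can be assigned to negatives at a cost of $r$ in risk.

**Theorem 2 (Calibration error of nnPU).** *Let $\ell$ be a strictly proper loss satisfying Assumption 1. For all $m\ge m_0$ and $0\le\delta\le\delta_0$,*

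$$W_\ell(m,\delta)\asymp\begin{cases}\omega\big(m^{-1/2}+\delta\big)&\text{if }\ell_0(1)<\infty,\\[2pt] \omega\big(m^{-1/2}\,\ell_0(1-m^{-1/2})\big)+\min\{1,m\delta\}&\text{if }\ell_0(1)=\infty.\end{cases}$$

*The implied constants, $m_0$ and $\delta_0>0$ depend only on $\ell$, $\pi$ and $\rho$.*

Appendix A.2 contains the proof. The mechanism is that (3) clips only the *total* negative-class risk. Batch noise or data error creates a spurious negative contribution at high scores. The optimizer spends this credit on raising other scores, and $\omega$ measures how far they rise. An unbounded $\ell_0$ also lets the optimizer enlarge the credit.

| Correction and loss | $\ell_0(v)$ | $\ell_1(v)$ | Worst-case TCE | At the best $m$ |
|---|---|---|---|---|
| nnPU, logistic | $-\log(1-v)$ | $-\log v$ | $m^{-1/2}\log m+m\delta$ | $\delta^{1/3}\log^{2/3}(1/\delta)$ |
| nnPU, exponential | $\sqrt{v/(1-v)}$ | $\sqrt{(1-v)/v}$ | $m^{-1/4}+m\delta$ | $\delta^{1/5}$ |
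| nnPU, squared | $v^2$ | $(1-v)^2$ | $m^{-1/4}+\delta^{1/2}$ | $\delta^{1/2}$ |
| nnPU, Poisson | $v$ | $v-1-\log v$ | $m^{-1/2}+\delta$ | $\delta$ |
| Threshold-wise (Section 4) | any in (1) | any in (1) | $m^{-1/2}+\delta$ | $\delta$ |

Table 1: Orders of the worst-case calibration error for $k\asymp m$, capped at one.

**Corollary 2 (Optimal losses for nnPU).** *A strictly proper loss satisfies $W_\ell(m,\delta)=O(m^{-1/2}+\delta)$ if and only if $\ell_0(1)<\infty$ and $\inf_{v>0}\ell_0(v)/v>0$. No strictly proper loss with $\ell_1(v)=\ell_0(1-v)$ meets these conditions.*

See Appendix A.3 for the proof. The Poisson loss meets both conditions. With this loss, nnPU is a rescaling of the nnBD-UKL objective of Kato & Teshima (2021), so Corollary 2 gives a new reason to use their objective.

## 4 Threshold-Wise Correction

### 4.1 Proposed Estimator

By (1), $Z(\ell_0(f))=\int_0^1Z(\mathbb 1_{f>t})\,t\,w(t)\,dt$. Each $Z(\mathbb 1_{f>t})$ estimates the probability $P_0(f>t)$, so each can be clipped separately. We propose the objective

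$$\tilde J(f)=Q_1(\ell_1(f))+\mathbb E\int_0^1Z(\mathbb 1_{f>t})_+\,t\,w(t)\,dt\ \in[0,\infty]. \tag{4}$$

To compute the integral, sort the batch scores as $v_1\ge\dots\ge v_{k+m}$ and put $v_{k+m+1}=0$. Give weight $1/m$ to each unlabeled point and weight $-\hat\pi/k$ to each positive. Let $z_j$ be the sum of the first $j$ weights. Then (4) replaces

$$\Big(\sum_j z_j\,[\ell_0(v_j)-\ell_0(v_{j+1})]\Big)_+\qquad\text{by}\qquad\sum_j (z_j)_+\,[\ell_0(v_j)-\ell_0(v_{j+1})].$$

On every batch, the new estimate is at least as large as that of nnPU. Credit at one threshold can no longer be spent at another.

The formula is a Choquet integral, or Lovász extension, a device that Berman et al. (2018) used to build losses for segmentation. Imposing shape constraints on the estimated distribution function of an unobserved mixture component appears in Patra & Sen (2016).

### 4.2 Calibration Guarantee

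Call $f$ *link-optimal* if $\tilde J(f)<\infty$ and $\tilde J(f)\le\tilde J(\phi\circ f)$ for every nondecreasing $\phi:[0,1]\to[0,1]$. This asks only that the output activation be optimized. The rest of the model is arbitrary and may depend on the training data.

Only the data error visible through the scores will matter. Let

$$\delta_B(f)=\sup_{|\mathcal I|\le B}\ \sum_{I\in\mathcal I}\Big(|(Q_1-P_1)(f\in I)|+|(Q_{\rm U}-P_X)(f\in I)|\Big).$$

**Theorem 3 (Calibration for every proper loss).** *Take any strictly proper loss, input space, training data and batch sizes, including the full batch. If $f$ is link-optimal and $\mathcal I$ has $B$ bins, then*

$$\mathrm{TCE}_{\mathcal I}(f)\le4\varepsilon+4\delta_{B+1}(f).$$

*In particular, under (2), $\mathrm{TCE}(f)\le4(\varepsilon+\delta)$.*

The proof in Appendix B.1 has two parts. The expected clipped tails define a measure on scores, and a link-optimal predictor is exactly calibrated when this measure takes the place of the negative class. We then show that this measure is close to the true one in total variation, with no accumulation of bias across thresholds.

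### 4.3 Optimality

No method can avoid the term $\delta$. On a one-point space, the true priors $\hat\pi-\delta$ and $\hat\pi+\delta$ are compatible with the same training data.

The batch term is also unavoidable for a broad class of corrections. Call $\psi:[0,\infty)^k\times[0,\infty)^m\to[0,\infty)$ *admissible* if it is nondecreasing in its last $m$ arguments and $\psi(cu)=c\,\psi(u)$ for all $c\ge0$. We apply $\psi$ to the values of $\ell_0(f)$ on the positive and unlabeled members of the batch. Both corrections above are admissible. The second condition says that $\psi$ does not depend on the unit of loss.

**Theorem 4 (The price of non-negativity).** *For each $\pi$ there is $c_\pi>0$ with the following property. For all $k,m\ge1$, every admissible $\psi$ and every strictly proper loss, there is a two-point distribution with prior $\pi$ on which, with exact data, some minimizer of $P_1(\ell_1(f))+\mathbb E\psi$ satisfies*

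$$\mathrm{TCE}(f)\ge c_\pi m^{-1/2}.$$

Appendix B.2 gives the proof. Hence Theorem 3 has the optimal order whenever $k\gtrsim m$.

### 4.4 Generalization Bound for Calibration and Risk

Now let $Q_{\rm P}$ and $Q_{\rm U}$ be the empirical distributions of $n_{\rm P}$ i.i.d. positives and $n_{\rm U}$ i.i.d. unlabeled points, and fix $\hat\pi$. Let $\mathcal H$ be a class of real-valued scores, subject to the usual measurability conditions. Suppose that the sets $\{(x,x'):h(x)\le h(x')\}$, $h\in\mathcal H$, have VC dimension at most $d$, where $d\ge1$. Linear scores on $\mathbb R^d$ are an example. For $B\ge2$, put

$$\mathcal F_B=\{\phi\circ h:\ h\in\mathcal H,\ \phi:\mathbb R\to[0,1]\text{ nondecreasing with at most }B\text{ values}\},$$

$$\Delta=\varepsilon+|\hat\pi-\pi|+\sqrt{(B+d\log 2d)\Big(\frac{\pi^2}{n_{\rm P}}+\frac1{n_{\rm U}}\Big)}.$$

Write $f^{[s]}$ for $f$ truncated to $[s,1-s]$.

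**Theorem 5 (Joint guarantee).** *For every strictly proper loss, $\tilde J$ has a minimizer $\hat f$ over $\mathcal F_B$. There is a universal constant $C$ such that every such minimizer satisfies, for every $s\in(0,1/2)$,*

$$\mathbb E\,\mathrm{TCE}(\hat f)\le C\Delta,$$

$$\mathbb E\,R(\hat f^{[s]})\le\inf_{g\in\mathcal F_B}R(g)+C\Delta\int_s^{1-s}w(t)\,dt+2\big(\ell_0(s)+\ell_1(1-s)\big).$$

This is proved in Appendix B.3. Truncation increases the TCE by at most $s$. For the logistic loss with $s=\Delta\le1/4$, the single predictor $\hat f^{[s]}$ therefore has expected calibration error $O(\Delta)$ and expected excess risk $O(\Delta\log(1/\Delta))$. This requires no Lipschitz calibration curve, no bound on the scores in $\mathcal H$, no lower bound on the negative-class risk and no sample splitting.

## 5 Examples

### 5.1 Location of the Collapse

The MNIST study of Anonymous (n.d.) uses $\pi=0.49$ and batches of size 256. If we take $m=256$ and treat the labels as deterministic, the normal approximation gives $\kappa\approx0.0125$. Corollary 1 then places all positives at logit about $3.7$, with TCE about $0.012$, even with unlimited data. Each doubling of $m$ raises this logit by about $0.35$. These are predictions for objective (3), and we have not tested them on trained networks.

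### 5.2 Failure of the Full Batch

Ordinary sampling error is enough to make large batches fail. Let $\mathcal X=\{x_0,x_1\}$, with $P(Y=1\mid x_1)=1$ and $0<P(Y=1\mid x_0)<1$. Use the true prior, the logistic loss and the full batch.

The empirical mass $Q_0(x_1)$ is centered and asymptotically normal, so it is negative with probability tending to $1/2$. On that event, any cost at $x_0$ can be cancelled by moving $f(x_1)$ close enough to $1$. Hence $\inf J=0$. Once both points occur in the positive sample, every minimizing sequence tends to $f\equiv1$, whose TCE is $1-\pi$.

Thus nnPU without a bound on the scores is inconsistent on two points. On the same problem, Theorem 3 gives the threshold-wise minimizer an expected TCE of $O(n_{\rm P}^{-1/2}+n_{\rm U}^{-1/2})$.

## 6 Conclusions

Clipping the total negative-class risk miscalibrates every strictly proper loss, and we determined the order of the resulting error for every regular one. With the logistic loss, small batches collapse the logits and large batches amplify errors in the data. Threshold-wise clipping removes the amplification. It leaves an $m^{-1/2}$ term shared by all admissible corrections, which can now be reduced safely by enlarging the batch.

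Our results concern minimizers and link-optimal points, with batches drawn with replacement. They do not cover optimization trajectories or the tolerance and gradient-ascent options of Kiryo et al. (2017). The exact rates of Theorem 2 assume a fixed ratio $k/m$. An empirical study of the new correction remains to be done.

## References

Anonymous. Estimating expected calibration error for positive-unlabeled learning. Manuscript under double-blind review, n.d.

M. Berman, A. Rannen Triki, and M. B. Blaschko. The Lovász-softmax loss: A tractable surrogate for the optimization of the intersection-over-union measure in neural networks. In *CVPR*, 2018.

J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. When does optimizing a proper loss yield calibration? In *NeurIPS*, 2023.

M. C. du Plessis, G. Niu, and M. Sugiyama. Convex formulation for learning from positive and unlabeled data. In *ICML*, 2015.

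F. Futami and T. Ishida. Unified approach for weakly supervised multicalibration. arXiv:2605.09857, 2026.

M. Kato and T. Teshima. Non-negative Bregman divergence minimization for deep direct density ratio estimation. In *ICML*, 2021.

R. Kiryo, G. Niu, M. C. du Plessis, and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. In *NeurIPS*, 2017.

N. Lu, T. Zhang, G. Niu, and M. Sugiyama. Mitigating overfitting in supervised classification from two unlabeled datasets: A consistent risk correction approach. In *AISTATS*, 2020.

R. K. Patra and B. Sen. Estimation of a two-component mixture model with applications to multiple testing. *Journal of the Royal Statistical Society, Series B*, 78(4), 2016.

M. D. Reid and R. C. Williamson. Composite binary losses. *Journal of Machine Learning Research*, 11, 2010.

M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17(4), 1989.

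R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

We first show that every measurable $u$ with $0\le u\le b$ satisfies

$$\frac\kappa\pi P_1(u)+aP_0(u)\ \le\ \mathbb EZ(u)_+\ \le\ \kappa b+P_0(u)+P_1(b-u). \tag{5}$$

Attach hidden labels $Y_i$ to the unlabeled batch, and let $\bar Y$ be their mean. Conditionally on these labels, $Z(u)$ has mean

$$(\bar Y-\pi)\frac{P_1(u)}\pi+(1-\bar Y)\frac{P_0(u)}{1-\pi}.$$

The lower bound follows from $Z(u)_+\ge Z(u)\mathbb 1_{\bar Y>\pi}$ and $\mathbb E[(1-\bar Y)\mathbb 1_{\bar Y>\pi}]=(1-\pi)a$. The upper bound follows from

$$Z(u)\le b(\bar Y-\pi)+\frac1m\sum_i(1-Y_i)u(X_i^{\rm U})+\frac\pi k\sum_j\big(b-u(X_j^{\rm P})\big).$$

**Part (i).** The function $\ell_1+(\kappa/\pi)\ell_0$ has derivative $(v/v^*-1)w(v)$. With $J^*=\pi\ell_1(v^*)+\kappa\ell_0(v^*)$, the lower bound in (5) therefore gives

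$$J(f)\ge J^*+P_1(D(f))+aP_0(\ell_0(f)).$$

For $v\le v^*$, equation (1) gives $\ell_0(v^*)-\ell_0(v)\le(\pi/\kappa)(\ell_1(v)-\ell_1(v^*))$. Also, $\ell_1(g\wedge v^*)-\ell_1(v^*)\le\ell_1(g)$. The upper bound in (5), with $b=\ell_0(v^*)$, now gives

$$J(g\wedge v^*)\le J^*+(1+\pi/\kappa)R(g).$$

Together these prove (i). They also show that $v^*Y$ is a minimizer in the separable case.

**Part (ii).** Taking $b=1$ in (5) gives

$$J(f)\ge\kappa+(1-\kappa/\pi)P_1(1-f)+aP_0(f),\qquad J(g)\le\kappa+2P_1(1-g)+P_0(g).$$

The claim follows because $\mathrm{TCE}(f)\le\mathbb E|f(X)-Y|=P_1(1-f)+P_0(f)$. ∎

### A.2 Proof of Theorem 2

Put $\tau=m^{-1/2}$. Constants $c,C>0$ depend only on $(\ell,\pi,\rho)$ and may change from line to line. We take $m_0$ large and $\delta_0$ small, so that $\varepsilon\le C\tau$ and $\hat\pi$ is close to $\pi$. The function $\omega$ is nondecreasing. It satisfies $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\ge1$, and $\omega(r)\ge c(r\wedge1)$.

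For a predictor $f$, write $u=\ell_0(f)$ and $o=(1-f)/f$.

**Lemma 1 (Optimality conditions).** *In the setting of Section 3.2, $J$ has a minimizer. For each minimizer $f$ there is a function $\zeta$ of the batch, with values in $[0,1]$, that equals $1$ on $\{Z(u)>0\}$ and $0$ on $\{Z(u)<0\}$ and satisfies*

$$o(x)Q_1(x)=\mathbb E[\zeta Z(\mathbb 1_x)]=\alpha_{\rm U}(x)Q_{\rm U}(x)-\alpha_{\rm P}(x)Q_1(x)\qquad\text{if }0<f(x)<1. \tag{6}$$

*Here $\alpha_{\rm U}(x)$ and $\alpha_{\rm P}(x)$ are the means of $\zeta$ when the first unlabeled or first positive member of the batch, respectively, is set to $x$. Moreover, $f(x)=0$ implies $Q_1(x)=0$, and $f(x)=1$ implies $\mathbb E[\zeta Z(\mathbb 1_x)]\le0$.*

*Proof.* The function $\ell_1\circ\ell_0^{-1}$ has derivative $-(1-v)/v$ at $\ell_0(v)$. Hence $J$ is convex and lower semicontinuous in $u$. It is also coercive. With probability at least $\min_xQ_{\rm U}(x)^m$, all unlabeled members lie at a maximizer of $u$, and then $Z(u)\ge(1-\hat\pi)\max u$. So a minimizer exists.

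The subgradients of the finite convex function $u\mapsto\mathbb EZ(u)_+$ are the maps $g\mapsto\mathbb E[\zeta Z(g)]$, with $\zeta$ as described. By averaging, we may take $\zeta$ symmetric within each of the two samples. The conclusions now follow from the subdifferential sum rule, since the slope of $\ell_1\circ\ell_0^{-1}$ is $-\infty$ at $v=0$ and $0$ at $v=1$. ∎

Put $\xi=1-\zeta$ and $p=\mathbb E\xi$. Up to ties, $p$ is the probability that a batch is clipped. The variance bound for $Z$ and $\|Q_0-P_0\|\le\delta$ give

$$\big|\mathbb E[\xi Z(g)]-pP_0(g)\big|\le(\varepsilon+\delta)\|g\|_\infty. \tag{7}$$

The same holds with $(\zeta,1-p)$ in place of $(\xi,p)$.

**Lemma 2.** *Let $f$ be a minimizer. Let $M\ge\ell_0(1/2)$, $r>0$ and $T=P_0(u\wedge M)$. Then*

$$\mathrm{TCE}(f)\le\min\big\{p,\ 2\omega(r)(1+pT/r)\big\}+\varepsilon+3\delta.$$

*Proof.* Let $e(x)=f(x)Q_{\rm U}(x)-Q_1(x)$. Then $\mathrm{TCE}(f)\le\delta+\sum_x|e(x)|$.

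By Lemma 1, $e(x)=f(x)\mathbb E[\xi Z(\mathbb 1_x)]$ if $f(x)<1$, and $e(x)=Q_0(x)\le\mathbb E[\xi Z(\mathbb 1_x)]$ if $f(x)=1$. The points with $f(x)=1$ and $e(x)<0$ contribute at most $\delta$ to the sum. Let $s=0$ at those points and $s=\operatorname{sign}e$ elsewhere. By (7),

$$\mathrm{TCE}(f)\le2\delta+\mathbb E[\xi Z(sf)]\le pP_0(f)+\varepsilon+3\delta.$$

Finally, $P_0(f)\le1$, and the definition of $\omega$ gives $f\le2(f\wedge\frac12)\le2\omega(r)\big(1+(u\wedge M)/r\big)$. ∎

**Upper bound for bounded $\ell_0$.** Since $\xi Z(u)\le0$, inequality (7) gives $pP_0(u)\le(\varepsilon+\delta)\ell_0(1)$. Apply Lemma 2 with $M=\ell_0(1)$ and $r=\tau+\delta$.

**Upper bound for unbounded $\ell_0$.** We may assume $m\delta\le c_0$ for a small constant $c_0$, since otherwise the bound is trivial. Put

$$M=\ell_0(1-\tau),\qquad r=\tau M,\qquad T=P_0(u\wedge M).$$

We will prove that

$$pT\le C(r+m\delta T). \tag{8}$$

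This implies $pT\le2Cr$ or $p\le2Cm\delta$, and in either case Lemma 2 gives the result.

Here $f<1$ everywhere. On $\{u>M\}$ we have $f>1-\tau\ge1/2$, so Assumption 1 gives $uo\le2Kr$. By (6),

$$\mathbb E[\zeta Z(g)]=Q_1(go)\le2Kr\qquad\text{whenever }0\le g\le(u-M)_+. \tag{9}$$

*Step 1: the clipped risk.* Split $u=u\wedge M+(u-M)_+$. By (7) and (9),

$$\mathbb EZ(u)_+=\mathbb E[\zeta Z(u)]\le T+Cr.$$

*Step 2: removing badly sampled points.* Let $A=\{x:Q_{\rm U}(x)<Q_1(x)/2\}$. Then $Q_{\rm U}(A)\le Q_1(A)/2\le-Q_0(A)\le\delta$. So each member of the batch lies in $A$ with probability at most $C\delta$. Let $F$ be the event that some member does, and put

$$g=(u-M)_+\mathbb 1_{A^c},\qquad\tilde u=u\wedge M+g,\qquad U=\max\tilde u,\qquad\tilde Z=Z(\tilde u).$$

Outside $F$ we have $\tilde Z=Z(u)$. Resampling one member changes $\tilde Z$ by at most $CU/m$ and makes it independent of the original member. A union bound over the members therefore gives

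$$\mathbb E[\mathbb 1_F\tilde Z_+]\le Cm\delta\,\big(\mathbb E\tilde Z_++U/m\big).$$

We also have $\mathbb E\tilde Z_+\le\mathbb EZ(u)_++\mathbb E[\mathbb 1_F\tilde Z_+]$ and $\mathbb E\tilde Z\ge-\delta U$. For small $c_0$, these inequalities and Step 1 yield

$$\mathbb E|\tilde Z|\le C(T+r+\delta U),\qquad\mathbb E[\mathbb 1_F\tilde Z_+]\le C\big(m\delta(T+r)+\delta U\big). \tag{10}$$

*Step 3: $U\le C_1m(T+r)$ for a large constant $C_1$.* Suppose not. Then $U>M$, so $U=u(x^*)$ for some $x^*\notin A$. By (10), $\mathbb E|\tilde Z|\le\theta U/m$, where $\theta=C(1/C_1+c_0)\ge\delta$ can be made as small as we wish.

Resampling one unlabeled member shows that $\mathbb E|\tilde u(X)-\tilde u(X')|\le2\theta U$ for independent $X,X'\sim Q_{\rm U}$. Hence $\bar u=Q_{\rm U}(\tilde u)$ satisfies $Q_{\rm U}(|\tilde u-\bar u|)\le2\theta U$. Since $P_0\le P_X$,

$$(1-\pi)\bar u\le P_0(\tilde u)+P_X(|\tilde u-\bar u|)\le(\mathbb E\tilde Z+\delta U)+(2\theta+\delta)U\le5\theta U.$$

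Thus $Q_{\rm U}(\tilde u)\le C\theta U$, and also $\hat\pi Q_{\rm P}(\tilde u)=\bar u-\mathbb E\tilde Z\le C\theta U$.

Setting the first unlabeled member to $x^*$ changes $\tilde Z$ to $\tilde Z+(U-\tilde u(X_1^{\rm U}))/m$. By Markov's inequality, this is positive with probability at least $1-C\theta$. Setting the first positive member to $x^*$ changes $\tilde Z$ to $\tilde Z-\hat\pi(U-\tilde u(X_1^{\rm P}))/k$, which is likewise negative with probability at least $1-C\theta$.

Since $\Pr(F)\le Cc_0$, a suitable choice of $C_1$ and $c_0$ gives $\alpha_{\rm U}(x^*)\ge0.8$ and $\alpha_{\rm P}(x^*)\le0.2$. Equation (6) and $Q_1(x^*)\le2Q_{\rm U}(x^*)$ then give $o(x^*)\ge0.2$. But $u(x^*)>M$ implies $o(x^*)\le2\tau<0.2$, a contradiction.

*Step 4: conclusion.* Outside $F$ we have $\xi\tilde Z\le0$. By (9),

$$-\mathbb E[\xi Z(g)]=\mathbb E[\zeta Z(g)]-Q_0(g)\le2Kr+\delta U.$$

Applying (7) to $u\wedge M=\tilde u-g$ gives

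$$pT\le Cr+\mathbb E[\xi\tilde Z]-\mathbb E[\xi Z(g)]\le Cr+\mathbb E[\mathbb 1_F\tilde Z_+]+\delta U.$$

Now (10) and Step 3 give (8).

**First lower bound.** We show that $W_\ell(m,\delta)\ge c\,\omega(r)$, where now $r=(\tau+\delta)\ell_0(1-\tau)$. This gives the $\omega$ term in both cases of the theorem.

Choose $v\in(0,1/2]$ attaining at least half the supremum that defines $\omega(r)$. Let $\beta=\theta\min\{1,r/\ell_0(v)\}$ for a small constant $\theta>0$, so that $\beta v\ge\theta\omega(r)/2$. Use the following three points.

| Point | Mass under $P_X$ | $P(Y=1\mid x)$ |
|---|---|---|
| $x_1$ | $\pi-\beta v/2\ \ge\pi/2$ | $1$ |
| $x_2$ | $\beta$ | $v/2$ |
| $x_0$ | the remainder | $0$ |

Let $Q_{\rm P}$ and $Q_{\rm U}$ be the true positive and unlabeled distributions, and let $\hat\pi=\pi+\delta$. Lowering $f(x_0)$ never increases $J$, so we can take a minimizer with $f(x_0)=0$.

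Since $Q_0(x_1)\le0$, either $f(x_1)=1$ or (6) gives $o(x_1)Q_1(x_1)\le\mathbb EZ(\mathbb 1_{x_1})_+\le\varepsilon$. Using Assumption 1, we obtain

$$f(x_1)\ge1-C\tau,\qquad u(x_1)\ge c\,\ell_0(1-\tau), \tag{11}$$

with constants independent of $\theta$.

We claim that $f(x_2)\ge v/2+v/20$. We may assume $f(x_2)\le v$. Set the first unlabeled member to $x_2$. With probability at least $0.95$, at most $20\beta m$ other unlabeled members equal $x_2$. On that event, (11) and $\beta\ell_0(v)\le\theta r$ give

$$\frac{Z(u)}{u(x_1)}\le Z(\mathbb 1_{x_1})+\frac1m+C\theta(\tau+\delta).$$

Here $Z(\mathbb 1_{x_1})$ is a sum of independent terms of size at most $C/m$. Its mean is at most $-\delta/2$ and its standard deviation is at least $c\tau$. By the Berry–Esseen theorem, for small $\theta$ and large $m$, the right-hand side is negative with probability at least $0.45$. Hence $\alpha_{\rm U}(x_2)\le0.6$.

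For small $\delta_0$ we have $\beta v/2\le Q_1(x_2)\le0.3\beta$. Equation (6) gives

$$\frac{Q_1(x_2)}{f(x_2)}\le0.6\beta+Q_1(x_2)\le0.9\beta.$$

So $f(x_2)\ge v/1.8$, which proves the claim. Consequently,

$$W_\ell(m,\delta)\ge\mathbb E[f(X)-Y]\ge\beta v/20-C\tau.$$

Corollary 1 gives $W_\ell(m,\delta)\ge c\tau$. Combining the two bounds yields $W_\ell(m,\delta)\ge c\beta v\ge c\,\omega(r)$.

**Second lower bound.** Let $\ell_0(1)=\infty$ and $\delta>0$. This part does not use Assumption 1. Put $q=\min\{\delta/2,1/k\}$. Take two points $x_0,x_1$, let $Y$ be independent of $X$, and set

$$P_X(x_1)=\pi q/2,\qquad Q_{\rm U}=P_X,\qquad Q_{\rm P}(x_1)=q,\qquad\hat\pi=\pi.$$

Then (2) holds, and a minimizer has $0<f<1$ at both points. Equation (6) at $x_1$ forces $\alpha_{\rm P}(x_1)\le1/2$.

Let $N$ count the positive members of the batch equal to $x_1$. Then $\mathbb E[\xi N]\ge kq/2$ and $\mathbb EN^2\le2kq$. The Cauchy–Schwarz inequality gives $p\ge kq/8$.

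Sum (6) over both points. Since $Z(1)=1-\pi$, we obtain $Q_1(1/f)=1-(1-\pi)p$. Therefore

$$f(x_0)\ge\pi(1-q)\big(1+(1-\pi)p\big)\ge\pi+ckq$$

for large $m$. As $\mathbb E[Y\mid f(X)]=\pi$, it follows that $\mathrm{TCE}(f)\ge ckq\ge c\min\{1,m\delta\}$. ∎

### A.3 Proof of Corollary 2

The second lower bound above excludes every unbounded $\ell_0$. For bounded $\ell_0$, Theorem 2 shows that the desired rate holds exactly when $\omega(r)=O(r)$. As $r\downarrow0$, the ratio $\omega(r)/r$ increases to $\sup_{v\le1/2}v/\ell_0(v)$. This proves the characterization.

Next, $\ell_0(v)/v\le\int_0^vw$. So $\inf_v\ell_0(v)/v>0$ forces $w$ to be non-integrable at zero, which means $\ell_1(0)=\infty$. If $\ell_1(v)=\ell_0(1-v)$, then $\ell_0(1)=\infty$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

The first lemma bounds the total bias of clipping along a chain of sets. We state it for any signed combination of sample means.

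**Lemma 3.** *Let $Z(g)=\sum_i\frac{c_i}{m_i}\sum_{j\le m_i}g(X_{ij})$, where $c_i\ne0$ and the $X_{ij}\sim Q^{(i)}$ are independent. Put $\varepsilon=\sum_i|c_i|/\sqrt{m_i}$ and $N(S)=\mathbb EZ(\mathbb 1_S)_+$. Let $\Lambda$ be a finite non-negative measure, let $\emptyset=S_0\subseteq\dots\subseteq S_n$, and put*

$$A_j=S_j\setminus S_{j-1},\qquad\gamma=\sum_j|\mathbb EZ(\mathbb 1_{A_j})-\Lambda(A_j)|.$$

*Then*

$$\sum_j\big|N(S_j)-N(S_{j-1})-\Lambda(A_j)\big|\le4\varepsilon+3\gamma.$$

*If $Z$ is replaced by its mean, the same bound holds with $\varepsilon=0$.*

*Proof.* For a vector $b$ of probabilities, let $Z_b=\sum_ic_i\,\mathrm{Bin}(m_i,b_i)/m_i$, with independent binomials. Put

$$z=\mathbb EZ_b,\qquad H(b)=\mathbb E(Z_b)_-,\qquad p=\Pr(Z_b<0).$$

At $b=(Q^{(i)}(S))_i$ we have $N(S)=z+H(b)$.

Join the points $(b,y)=\big((Q^{(i)}(S_j))_i,\Lambda(S_j)\big)$ by line segments. All coordinates are nondecreasing along this path. Also $\int|dz-dy|=\gamma$, and hence $z\ge y-\gamma$. It suffices to show that $\int|dH|\le4\varepsilon+2\gamma$.

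Let $Z_b^{(i)}$ be $Z_b$ with one Bernoulli summand of sample $i$ removed, and let $V$ be an independent uniform variable on $[0,1]$. Then

$$\partial_iH=m_i\,\mathbb E\big[(Z_b^{(i)}+c_i/m_i)_--(Z_b^{(i)})_-\big]=-c_ip_i,\qquad p_i=\Pr\big(Z_b^{(i)}+c_iV/m_i<0\big).$$

Consequently,

$$\int|dH|\le\int p\,|dz|+\sum_i|c_i|\int|p_i-p|\,db_i. \tag{12}$$

Since $\operatorname{Var}Z_b\le\varepsilon^2/4$, Chebyshev's inequality gives $p\le\min\{1,\varepsilon^2/(4(y-\gamma)^2)\}$ for $y>\gamma$. The first term of (12) is therefore at most

$$\gamma+\int p\,dy\le2\gamma+\int_0^\infty\min\{1,\varepsilon^2/(4x^2)\}\,dx=2\gamma+\varepsilon.$$

Both $p$ and $p_i$ lie between $\Pr(Z_b^{(i)}<0)$ and $\Pr(Z_b^{(i)}+c_i/m_i<0)$. So $|p_i-p|$ is at most the probability that $Z_b^{(i)}$ lies in a given half-open interval of length $|c_i|/m_i$. Conditionally on the other samples, this event specifies at most one value of a binomial variable. For $m_i\ge2$ we get

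$$|p_i-p|\le\max_j\Pr\big(\mathrm{Bin}(m_i-1,b_i)=j\big)\le\frac{0.63}{\sqrt{(m_i-1)b_i(1-b_i)}}.$$

The last inequality follows by Fourier inversion, because the characteristic function of $\mathrm{Bin}(n,b_i)$ has modulus at most $\exp(-2nb_i(1-b_i)\sin^2(t/2))$.

The integral of this bound over $b_i\in[0,1]$ is at most $3/\sqrt{m_i}$. For $m_i=1$, the bound $\int|p_i-p|\,db_i\le3/\sqrt{m_i}$ is trivial. Thus the second term of (12) is at most $3\varepsilon$.

If $Z$ is replaced by its mean, then $H=z_-$. Since $z<0$ requires $y<\gamma$, we get $\int|dH|\le2\gamma$ directly. ∎

We return to the PU setting and fix $f$. The function $t\mapsto N(\{f>t\})$ has bounded variation by Lemma 3. It is constant for $t<0$ and zero for $t\ge1$. Moreover, $N(S)$ is a continuous function of $(Q_{\rm P}(S),Q_{\rm U}(S))$. Hence there is a finite signed measure $\nu$ on $[0,1]$ such that

$$\nu(G)=N(\{f\in G\})\qquad\text{for every set }G\text{ of the form }(t,1]\text{ or }[t,1].$$

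Let $\mu$ be the image of $Q_1$ under $f$.

**Lemma 4.** *If $f$ is link-optimal, then $v\,d\nu(v)=(1-v)\,d\mu(v)$ on $[0,1]$.*

*Proof.* For nondecreasing $\phi$, put $G_t=\{v:\phi(v)>t\}$. By (1) and (4),

$$\tilde J(\phi\circ f)=\int_0^1\big[(1-t)\mu(G_t^c)+t\,\nu(G_t)\big]w(t)\,dt.$$

Take $\phi(v)=v+h\chi(v)$, where $\chi$ is smooth with compact support in $(0,1)$ and $|h|$ is small. The integrand changes only on a compact subset of $(0,1)$. Fubini's theorem gives

$$\tilde J(\phi\circ f)-\tilde J(f)=\int\!\!\int_v^{\phi(v)}t\,w(t)\,dt\,d\nu(v)-\int\!\!\int_v^{\phi(v)}(1-t)w(t)\,dt\,d\mu(v).$$

The derivative at $h=0$ must vanish, so $\int\chi w\,\big(v\,d\nu-(1-v)\,d\mu\big)=0$. This proves the identity on $(0,1)$.

It remains to show that the non-negative numbers $\nu(\{1\})$ and $\mu(\{0\})$ are zero. The link $v\wedge s$ changes the bracket, for $t\ge s$, by

$$(1-t)\mu((t,1])-t\,\nu((t,1]),$$

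which tends to $-\nu(\{1\})$ as $t\uparrow1$. The link $\max\{v,s\}$ changes it, for $t<s$, by

$$t\,\nu([0,t])-(1-t)\mu([0,t]),$$

which tends to $-\mu(\{0\})$ as $t\downarrow0$. If either number were positive, one of these links would strictly decrease $\tilde J$. ∎

*Proof of Theorem 3.* Let $\mu^*$ and $\nu^*$ be the images of $P_1$ and $P_0$ under $f$. By Lemma 4, every interval $I$ satisfies

$$\begin{aligned}\mathbb E[(f(X)-Y)\mathbb 1_{f(X)\in I}]&=\int_Iv\,d(\nu^*-\nu)-\int_I(1-v)\,d(\mu^*-\mu)\\&=\int_0^1\Big[(\nu^*-\nu)(I\cap(t,1])-(\mu^*-\mu)(I\cap[0,t])\Big]dt.\end{aligned}$$

Take absolute values and sum over $I\in\mathcal I$. For each $t$, cutting $\mathcal I$ at $t$ gives a partition with at most $B+1$ intervals. The terms involving $\mu$ sum to at most $\delta_{B+1}(f)$.

For the terms involving $\nu$, order these intervals from the top and let $S_j$ be the preimage under $f$ of the first $j$ of them. Lemma 3 with $\Lambda=P_0$ bounds their sum by $4\varepsilon+3\delta_{B+1}(f)$. Integrating over $t$ proves the first claim. Taking the supremum over $\mathcal I$ proves the second. ∎

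### B.2 Proof of Theorem 4

For $q\in[\pi,1)$, let the point $x_1$ have mass $q$ and carry all the positives, and let $x_0$ have mass $1-q$. By monotonicity of $\psi$, it is optimal to set $f(x_0)=0$. By homogeneity, the objective at $f(x_1)=v$ is then

$$\pi\ell_1(v)+F(q)\ell_0(v),\qquad F(q)=\sum_{j=0}^mb_j\,q^j(1-q)^{m-j},$$

where the coefficients $b_j\ge0$ depend only on $\psi$. If $F\equiv0$, we read $0\cdot\infty$ as $0$. The minimizer is $v=\pi/(\pi+F(q))$, and

$$\mathrm{TCE}(f)=|qv-\pi|=v\,|q-\pi-F(q)|.$$

Let $\tau=m^{-1/2}$, and let $\pi=q_0<q_1<q_2$ have logits spaced $\tau$ apart. Then $q_2-\pi\le\tau/2$, and $q_1-\pi\ge c_1\tau$ for some $c_1>0$ depending only on $\pi$.

As a function of the logit $\vartheta$, we have $F=(1+e^\vartheta)^{-m}\sum_jb_je^{j\vartheta}$. The sum is log-convex, and $\log(1+e^\vartheta)$ has second derivative at most $1/4$. Hence

$$F(q_1)^2\le e^{1/4}F(q_0)F(q_2). \tag{13}$$

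Suppose that all three distributions have $\mathrm{TCE}(f)\le c\tau$, where $c\le\pi/2$. Then $v\ge\pi/2$ in each case, so $|F(q_i)-(q_i-\pi)|\le c'\tau$ with $c'=2c/\pi$. For $c'<c_1$, inequality (13) gives

$$(c_1-c')^2\le e^{1/4}c'(1/2+c').$$

This fails when $c$ is small enough in terms of $\pi$. ∎

### B.3 Proof of Theorem 5

**Existence.** The objective depends only on the values of $f$ at the training points. The class $\mathcal H$ induces finitely many orderings of these points, and each ordering permits a compact set of value vectors. By Fatou's lemma, $\tilde J$ is lower semicontinuous in the value vector. It is finite at $f\equiv1/2$. So a minimizer exists. Every minimizer is link-optimal, because $\mathcal F_B$ is closed under nondecreasing links.

**Uniform data error.** Let $\mathcal C$ consist of all sets $\{f\in A\}$ with $f\in\mathcal F_B$ and $A\subseteq[0,1]$. Put $\delta^*=\sup_{f\in\mathcal F_B}\sup_{B'}\delta_{B'}(f)$. Then

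$$\delta^*\le|\hat\pi-\pi|+2\pi\sup_{S\in\mathcal C}|Q_{\rm P}(S)-P_1(S)/\pi|+2\sup_{S\in\mathcal C}|Q_{\rm U}(S)-P_X(S)|.$$

By Sauer's lemma, $\mathcal H$ induces at most $(n^2+1)^d$ weak orderings of $n$ points. Along the corresponding ordering, the indicator of a member of $\mathcal C$ changes value fewer than $B$ times. If $\mathcal C$ shatters $n\ge10B$ points, it follows that

$$2^n\le2(n^2+1)^d(en/B)^B\le2(n^2+1)^d\,2^{n/2}.$$

This forces $n\le Cd\log2d$. So $\mathcal C$ has VC dimension at most $C(B+d\log2d)$.

For a class of VC dimension $V$ and $n$ i.i.d. points, the expected uniform deviation of the empirical measure is at most $C\sqrt{V/n}$ (Vershynin, 2018, Theorem 8.3.23). Hence $\varepsilon+\mathbb E\delta^*\le C\Delta$. Theorem 3 gives $\mathrm{TCE}(\hat f)\le4(\varepsilon+\delta^*)$, which proves the calibration bound.

**Risk.** Define

$$L_t(f)=(1-t)P_1(f\le t)+tP_0(f>t),\qquad\tilde L_t(f)=(1-t)Q_1(f\le t)+tN(\{f>t\}).$$

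Then $R(f)=\int_0^1L_t(f)w(t)\,dt$ and $\tilde J(f)=\int_0^1\tilde L_t(f)w(t)\,dt$, and both integrands are non-negative. Since $z\mapsto z_+$ is 1-Lipschitz and $P_0\ge0$, we have $|\tilde L_t-L_t|\le\varepsilon+\delta^*$ on $\mathcal F_B$.

Truncation leaves $L_t$ and $\tilde L_t$ unchanged for $t\in[s,1-s)$. After truncation, the remaining thresholds contribute at most $e_s=\ell_0(s)+\ell_1(1-s)$ to either integral. Put $E_s=(\varepsilon+\delta^*)\int_s^{1-s}w$. For every $g\in\mathcal F_B$, we have $g^{[s]}\in\mathcal F_B$, and so

$$R(\hat f^{[s]})\le\tilde J(\hat f)+E_s+e_s\le\tilde J(g^{[s]})+E_s+e_s\le R(g)+2E_s+2e_s.$$

Take expectations, and then the infimum over $g$. ∎

## C Extension to Other Weak Labels

In learning from two unlabeled datasets (Lu et al., 2020), both $P_1$ and $P_0$ are estimated by signed combinations of sample means. Call these combinations $Z_1$ and $Z_0$. Let $\varepsilon_y$ be the noise level of $Z_y$ as in Lemma 3, and let $\gamma_y=\|\mathbb EZ_y-P_y\|$. The threshold-wise objective becomes

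$$\tilde J(f)=\int_0^1\Big[(1-t)\,\mathbb EZ_1(\mathbb 1_{f\le t})_++t\,\mathbb EZ_0(\mathbb 1_{f>t})_+\Big]w(t)\,dt.$$

Define $\nu$ from $Z_0$ as before, and define $\mu$ by $\mu([0,t])=\mathbb EZ_1(\mathbb 1_{f\le t})_+$. The proof of Lemma 4 applies unchanged, because it uses only that these are finite signed measures with $\mu(\{0\})\ge0$ and $\nu(\{1\})\ge0$. Lemma 3 now applies to each measure. Therefore, for every strictly proper loss, every link-optimal predictor satisfies

$$\mathrm{TCE}(f)\le4(\varepsilon_0+\varepsilon_1)+3(\gamma_0+\gamma_1).$$
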